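\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\td}{\widetilde{d}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\prof}{\operatorname{prof}}

\title{Byzantine-Robust Distributed Reinforcement Learning:\\ Optimal Statistical Rates}
\author{Claude}
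\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When many agents explore one environment on behalf of a central learner, some of them may report fabricated experience. We determine the cost of this in tabular episodic reinforcement learning, up to logarithmic factors. Suppose that there are $S$ states, $A$ actions, $H\ge3\log_2S$ steps per episode, and $m$ agents of which a fraction $\alpha$ are Byzantine. After a polynomial burn-in, the minimax regret per normal agent over $K$ episodes is
\[
\sqrt{H^3SAK/m}+\alpha H\sqrt{\Gamma K},\qquad \Gamma=\min\{SH,\sqrt{SAH}\}.
\]
Thus the price of Byzantine agents grows at most as the fourth root of the number of state-action pairs. The best previous bound on this price was $\alpha H^2S\sqrt{AK}$, and we show that no algorithm that gives all agents the same policy can improve it beyond $\alpha\sqrt{H^3SAK}$. We also show that, with polynomially many agents, $\alpha^2H^2\Gamma/\epsilon^2$ episodes per agent are necessary and sufficient to find an $\epsilon$-optimal policy when $\epsilon$ is small compared to $\alpha$. For contextual bandits with bounded rewards, the same method closes a gap of a factor $\alpha$ left by Kwon, Efroni, Caramanis and Mannor.
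\end{abstract}

\section{Introduction}

Reinforcement learning systems often collect their experience from many sources, such as the users of a recommendation service or a fleet of robots. A master machine tells each agent which policy to run and learns from the trajectories that come back. It cannot verify these trajectories. A conservative model treats an unknown set of agents as \emph{Byzantine}: they know the environment and the algorithm, coordinate with one another, and report whatever they like.

For supervised learning, \citet{yin} identified the statistical effect of such agents. If each of $m$ machines holds $n$ samples and a fraction $\alpha$ are Byzantine, then a trimmed mean of the local averages has error
\begin{equation}\label{eq:yin}
\tO\Big(\frac{\alpha}{\sqrt n}+\frac1{\sqrt{nm}}\Big).
\end{equation}
This dependence on $\alpha,n,m$ is optimal, and a covering argument makes the bound uniform over all the quantities that the learner may want to estimate.

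The corresponding question for reinforcement learning has remained open even for tabular Markov decision processes (MDPs). With $S$ states, $A$ actions, horizon $H$ and $K$ episodes per agent, \citet{chen} obtain regret $\tO((\alpha+1/\sqrt m)H^2S\sqrt{AK})$ per normal agent. For contextual bandits, \citet{kwon} show that the number of interactions per agent needed to find an $\epsilon$-optimal policy lies between $\alpha^2\min\{S,A\}/\epsilon^2$ and $\alpha\min\{S,A\}/\epsilon^2$. We ask how the price of Byzantine agents depends on the size of the MDP, and how the master should explore in order to pay no more.

A single agent has minimax regret $\sqrt{H^3SAK}$, so~\eqref{eq:yin} suggests the answer $(\alpha+1/\sqrt m)\sqrt{H^3SAK}$. We show that the answer is smaller. Up to logarithmic factors and a lower-order term, it is
\begin{equation}\label{eq:rate}
\sqrt{\frac{H^3SAK}{m}}+\alpha H\sqrt{\Gamma K},\qquad\text{where }\ \Gamma:=\min\{SH,\sqrt{SAH}\}.
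\end{equation}
For $A\le SH$ the second term equals $\alpha H^{5/4}(SA)^{1/4}\sqrt K$.

The reason can be seen in~\eqref{eq:yin}. The first term depends on how many samples each machine has, and not on how many machines there are. In reinforcement learning the master decides who samples what. It can give each part of the MDP to a small random \emph{committee}, whose members then collect many samples of that part. A policy is evaluated by adding up one trimmed mean from each committee whose part it visits. The biases of these trimmed means can all have the same sign, so the Byzantine term depends on the number of committees that one policy must consult. A set cover argument keeps this number at $\tO(\Gamma)$, and our lower bound shows that the resulting rate is optimal.

\subsection{Our Contributions}
We give two algorithms and a lower bound.
\begin{itemize}
\item \textbf{Regret.} A policy elimination algorithm attains~\eqref{eq:rate} for every $m$ and every $\alpha\le1/3$, with an additive term $\tO(S^3AH^5)$ (Theorem~\ref{thm:regret}).
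\item \textbf{Episodes per agent.} With polynomially many agents, an optimistic algorithm finds an $\epsilon$-optimal policy from $\tO(\alpha^2H^2\Gamma/\epsilon^2)$ episodes per agent. This holds for all $\epsilon\le\alpha$, with no additive term. For contextual bandits the bound is $\tO(\alpha^2\min\{S,A\}/\epsilon^2)$ (Theorem~\ref{thm:pac}).
\item \textbf{Lower bound.} For $H\ge3\log_2S$, both rates are optimal up to logarithmic factors. An algorithm that sends all agents the same policy in each round has regret $\widetilde\Omega(\alpha\sqrt{H^3SAK})$, so dividing the work among the agents is necessary (Theorem~\ref{thm:lower}).
\end{itemize}

The main difficulty is that the right division of work depends on the unknown transitions. In the regret setting, moreover, each committee may be too small to afford a union bound over all policies. We handle both problems by fitting a crude model and asking the committees only for a first-order correction to it. The union bound for a committee then costs only as much as the number of state-action pairs about which it is asked.

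These results are statistical. Both algorithms search over exponentially large sets, and we do not try to limit their communication.

\subsection{Notation}
We write $X\lesssim Y$ if $X\le CY$ for a universal constant $C$. The symbols $\tO,\widetilde\Omega,\widetilde\Theta$ also hide factors polylogarithmic in $S,A,H,m,K,1/\epsilon$ and $1/\delta$. We put $x_+=\max\{x,0\}$. For distributions $P,Q$ on a finite set, $P[g]$ is the mean of $g$ under $P$, and $\hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$ is the Hellinger distance.

\section{Related Work}

The two closest papers are \citet{chen} and \citet{kwon}. We use the model of the former. Their algorithm is computationally efficient, communicates rarely, and has all normal agents run the same policy. Kwon et al.\ study contextual bandits. They already assign arms to random groups of users, and they discovered the factor $\min\{S,A\}$. Their algorithm is efficient, needs fewer users than ours, and assumes only that the rewards have bounded variance. Their lower bound uses Bernoulli rewards, and we match it for bounded rewards. Our lower bound places their instance inside an MDP built from the trees and waiting actions of \citet{domingues}.

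For linear bandits in dimension $d$, \citet{mitra} prove regret $\tO((\alpha+1/\sqrt m)\sqrt{dK})$ and a lower bound $\Omega(\alpha\sqrt K)$. For an $A$-armed bandit these Byzantine terms differ by $\sqrt A$. Theorem~\ref{thm:regret} with $S=H=1$ shows that the lower one is correct. Byzantine agents have also been studied for policy gradient methods \citep{fan} and for federated Q-learning \citep{maitya,maityb}. We know of no earlier matching bounds for exploration in MDPs.

Several of our tools come from elsewhere. Lemma~\ref{lem:trim} is a variance-sensitive form of the trimmed mean bound of \citet{yin}. The square-root covering arguments in Lemma~\ref{lem:cover} are those of universal set cover \citep{jia} and streaming set cover \citep{emek}. Policy elimination with a crude model appears in \citet{qiao} and \citet{zhang22}. Our value estimate is a doubly robust estimate \citep{jiangli} with a reference function \citep{zhang20}, analyzed through the law of total variance \citep{azar}. The use of Hellinger distances between trajectory laws follows \citet{foster}. Our second algorithm follows the pattern of optimism and elimination in OLIVE \citep{olive}.

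\section{Problem Setup}

An episodic MDP $M$ has $S$ states, $A$ actions and steps $h=1,\ldots,H$. We add a step $h=0$ with one state, one action and reward zero, whose transition draws the initial state. Let $\I$ be the set of triples $i=(h,s,a)$, including the triple $i_0$ of step $0$, and let $N=|\I|=SAH+1$. At the triple $i$, the reward $r\in[0,1]$ and the next state $s'$ have an unknown joint law $M_i$. A trajectory is written $(i_h,r_h,s_{h+1})_{h=0}^H$.

In the upper bounds, policies are deterministic and Markov. In the lower bound they are arbitrary. For a policy $\pi$, let $P^\pi$ be the law of the trajectory, $d_i^\pi$ the probability of visiting $i$, and $d_h^\pi(s)$ the probability that $s_h=s$. Let $V_h^\pi$ and $V_h^*$ be the value function of $\pi$ and the optimal value function. We write $J(\pi)$ for the expected return, $J^*$ for its maximum, and $\gap(\pi)=J^*-J(\pi)$.

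There is one master and there are $m$ agents. An unknown set $\B$ of at most $\alpha m$ agents is Byzantine, where $\alpha\le1/3$ is known. This set is fixed before the interaction starts. When the master sends a policy to a normal agent, the agent runs a fresh episode and reports the trajectory. A Byzantine agent reports any trajectory it likes. It may use full knowledge of $M$ and of everything that has happened so far, including the master's random choices and the normal reports of the current round.

We consider two objectives. In the first, there are $K$ rounds, agent $j$ receives a policy $\pi_{t,j}$ in round $t$, and the regret per normal agent is
\[
R(K)=\frac1{m-|\B|}\sum_{j\notin\B}\sum_{t=1}^K\gap(\pi_{t,j}).
\]
In the second, the master calls on the agents in any order and must output a policy with gap at most $\epsilon$. The cost is the largest number of episodes run by any one agent.

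Both algorithms use the following definitions.

\begin{definition}[Trimmed estimate]
Suppose that each member of a committee of $m'$ agents has reported $\nu$ episodes of the same policy, and let $Z$ be a function of the trajectory. Average $Z$ over the reports of each member. Delete the $\lfloor\beta m'\rfloor$ largest and the $\lfloor\beta m'\rfloor$ smallest of these averages. The mean of the rest is the \emph{$\beta$-trimmed estimate} $\Eh[Z]$.
\end{definition}

\begin{definition}[Profile]
Fix an integer $\Lambda\ge1$. The \emph{profile} of $d\in[0,1]^\I$ is
\[
\prof(d)=\{(i,l):\ i\in\I,\ l\in\{0,\ldots,\Lambda-1\},\ 2^{-l-1}<d_i\le2^{-l}\}.
\]
\end{definition}

Profiles are subsets of a ground set of size $W=N\Lambda$. The profile of a deterministic policy has at most $SH+1$ elements. If two profiles share $(i,l)$, then the two probabilities of visiting $i$ are within a factor $2$. A triple that does not occur in $\prof(d)$ has $d_i\le2^{-\Lambda}$.

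\begin{definition}[Greedy blocks]
Given a finite family of finite sets, repeatedly choose a member $E_k$ for which $B_k=E_k\setminus(B_1\cup\cdots\cup B_{k-1})$ is largest, and stop when every member is covered. The sets $B_k$ are the \emph{blocks}. Block $k$ has \emph{class} $c$ if $2^c\le|B_k|<2^{c+1}$.
\end{definition}

\section{Robust Policy Elimination}

Our first algorithm keeps a set of surviving policies and runs only those. The master replaces every reported reward $r$ by a Bernoulli variable with mean $r$. This does not change any value function, so in this section the rewards lie in $\{0,1\}$. For sufficiently large universal constants $C_1,C_2$, put
\[
L=\lceil C_1\log(2SAHmK/\delta)\rceil,\qquad\Lambda=L,\qquad\kappa=L^{C_2},\qquad\Psi=S^3AH^5.
\]

\begin{algo}[Policy elimination with committees]\label{alg:regret}
Let $\Pi_1$ contain all policies, and let $\Delta_1=H$. Phase $\ell=1,2,\ldots$ lasts $2n$ rounds, where $n=n_\ell=2^{\ell+1}LW$. An agent with no assignment runs any policy in $\Pi_\ell$. The algorithm stops after $K$ rounds.
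\begin{enumerate}
\item \emph{Survey ($n$ rounds).} Obtain a crude model $\tM$ by the procedure of Appendix~\ref{app:survey}, which runs only policies in $\Pi_\ell$. Tildes denote quantities computed in $\tM$. For each $(h,s)$, let $\pi_{h,s}\in\Pi_\ell$ maximize $\td_h^\pi(s)$. Put $U_h(s)=\tV_h^{\pi_{h,s}}(s)$ and $U_{H+1}=0$.

\item \emph{Design.} Form the greedy blocks $B_k$ of $\{\prof(\td^\pi):\pi\in\Pi_\ell\}$, and let $\pi_k$ be the policy that produced $B_k$. For each nonempty class, with $q$ blocks say, split all the agents uniformly at random into
\[
g=\max\big\{1,\min\{q,\lfloor m/(225L)\rfloor\}\big\}
\]
committees whose sizes differ by at most one. Distribute the $q$ blocks evenly among these committees. For each such block $k$, let $m_k$ be the size of its committee and let $\nu_k=\lfloor ng/(2Lq)\rfloor$. Put $\beta_k=\alpha$ if $g=1$, and $\beta_k=\alpha+\sqrt{L/m_k}$ otherwise.

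\item \emph{Sampling ($n$ rounds).} For each block $k$, every member of its committee runs $\pi_k$ for $\nu_k$ episodes. Let $\Eh_k$ be the resulting $\beta_k$-trimmed estimate.

\item \emph{Evaluation.} For $\pi\in\Pi_\ell$, let $D_k(\pi)$ be the set of triples that occur in $B_k\cap\prof(\td^\pi)$. For $i\in D_k(\pi)$, let $w_i$ be $\td_i^\pi/\td_i^{\pi_k}$ rounded down to a multiple of $1/n$. Let $w_i=0$ for all other $i$. Define
\[
Z_{k,\pi}=\sum_{h=0}^Hw_{i_h}\Big(r_h+U_{h+1}(s_{h+1})-\tM_{i_h}[r+U_{h+1}(s')]\Big),
\qquad
\widehat J(\pi)=\widetilde J(\pi)+\sum_k\Eh_k[Z_{k,\pi}].
\]

\item \emph{Elimination.} Put
\[
\epsilon_\ell=\frac{\Delta_\ell}{16}+\kappa\bigg(H\sqrt{\frac{\alpha^2\Gamma+N/m}{n}}+\frac\Psi n\bigg),\qquad\Delta_{\ell+1}=4\epsilon_\ell.
\]
Let $\Pi_{\ell+1}$ consist of the $\pi\in\Pi_\ell$ with $\widehat J(\pi)\ge\max_{\pi'\in\Pi_\ell}\widehat J(\pi')-2\epsilon_\ell$.
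\end{enumerate}
\end{algo}

There are at most $L$ classes, and within a class each committee receives at most $2q/g$ blocks. Step~3 therefore fits into $n$ rounds.

\begin{theorem}\label{thm:regret}
Let $0\le\alpha\le1/3$ and $\delta\in(0,1)$. For every MDP, every $m$ and $K$, and every Byzantine set and strategy, Algorithm~\ref{alg:regret} satisfies
\[
R(K)=\tO\bigg(\sqrt{\frac{H^3SAK}{m}}+\alpha H\sqrt{\Gamma K}+S^3AH^5\bigg)
\]
with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:regret}, and it gives the same bound for each normal agent separately. The first term is the optimal regret of $mK$ trusted episodes, shared among $m$ agents. The last term is dominated by the others once $K\ge K_0$, where
\[
K_0:=\frac{S^6A^2H^8}{\alpha^2\Gamma+SAH/m}.
\]

\section{Robust Optimistic Algorithm}

The additive term in Theorem~\ref{thm:regret} comes from the survey, in which every agent explores the whole MDP. This is undesirable when there are many agents and each can contribute only a few episodes. Our second algorithm needs no model, and profiles appear only in its analysis.

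Let $0<\epsilon\le\alpha$, and let $\F$ be the set of functions $f:\I\to[0,H]$ whose values are multiples of $\epsilon/(4H+4)$. Put $V_h^f(s)=\max_af(h,s,a)$ and $V_{H+1}^f=0$. For $D\subseteq\I$ define
\[
Z_{f,D}=\sum_{h=0}^H\mathbf 1\{i_h\in D\}\big(f(i_h)-r_h-V^f_{h+1}(s_{h+1})\big).
\]
Then $|Z_{f,D}|\le b:=(H+1)^2$. For a sufficiently large universal constant $C_3$, set
\begin{gather*}
\Lambda=\lceil\log_2(16NH/\epsilon)\rceil,\qquad T=2N\Lambda+1,\qquad t_0=\log(13T|\F|2^N/\delta),\\
m_0=\lceil25t_0/\alpha^2\rceil,\qquad\gamma=C_3\,\alpha\log(e/\alpha).
\end{gather*}

\begin{algo}[Optimism with committees]\label{alg:pac}
Draw $T$ disjoint committees of size $m_0$ uniformly at random. At first every $f\in\F$ survives. For $k=1,\ldots,T$:
\begin{enumerate}
\item Choose a surviving $f_k$ with the largest value at $i_0$, and let $\pi_k$ be greedy for $f_k$.
\item Each member of committee $k$ runs $\pi_k$ for $n$ episodes. Let $\Eh_k$ be the $(6\alpha/5)$-trimmed estimate.
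\item Keep $f$ only if, for every $D\subseteq\I$,
\begin{equation}\label{eq:test}
\Eh_k[Z_{f,D}]\le\gamma\Big(\frac{\widehat x}{\sqrt n}+\frac bn\Big),
\qquad\text{where }\ \widehat x^2=2\,\Eh_k[Z_{f,D}^2]+(\gamma^2+2\gamma)\frac{b^2}n.
\end{equation}
\end{enumerate}
Output the policy $\pi_k$ for which $\Eh_k[\sum_hr_h]$ is largest.
\end{algo}

\begin{theorem}\label{thm:pac}
Let $0<\epsilon\le\alpha\le1/3$ and $\delta\in(0,1)$, and suppose that $m\ge Tm_0=\tO((SAH/\alpha)^2)$.
\begin{enumerate}
\item[(a)] For some $n=\tO(\alpha^2H^2\Gamma/\epsilon^2)$, the output of Algorithm~\ref{alg:pac} has gap at most $\epsilon$ with probability at least $1-\delta$.
\item[(b)] Let $H=1$. Use only $A$ committees, let committee $k$ always play action $k$, and apply the tests~\eqref{eq:test}. Output the greedy policy of a survivor with the largest value at $i_0$. Then the same guarantee holds for some $n=\tO(\alpha^2\min\{S,A\}/\epsilon^2)$.
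\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pac}. In part~(b) the sampling is not adaptive, so the order in which the agents arrive does not matter. Table~\ref{tab} compares these results with earlier ones.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & previous upper bound & optimal rate (this paper)\\ \hline
MDP, regret & $\alpha H^2S\sqrt{AK}$ \citep{chen} & $\alpha H\sqrt{\Gamma K}$\\ \hline
Multi-armed bandit, regret & $\alpha\sqrt{AK}$ \citep{mitra} & $\alpha\sqrt K$\\ \hline
Contextual bandit, rounds per agent & $\alpha\min\{S,A\}/\epsilon^2$ \citep{kwon} & $\alpha^2\min\{S,A\}/\epsilon^2$\\ \hline
\end{tabular}
\caption{The term due to Byzantine agents, for bounded rewards and up to logarithmic factors. The lower bounds in the last two rows are from the cited papers.}
\label{tab}
\end{table}

\section{Lower Bound}

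Call an algorithm \emph{homogeneous} if it proceeds in rounds and sends all agents the same policy in each round.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ for which the following holds. Let $S\ge4$, $A\ge2$, $H\ge3\log_2S$, $0\le\alpha\le1/3$ and $\lambda=\log(100mSAH)$. Consider an algorithm in which each agent runs at most $n$ episodes, in any of these cases:
\begin{enumerate}
\item[(a)] $n\ge SAH/m$ and $\epsilon_*=c\sqrt{H^3SA/(mn)}$;
\item[(b)] $n\ge\Gamma$ and $\epsilon_*=c\,\alpha H\sqrt{\Gamma/(\lambda^3n)}$;
\item[(c)] the algorithm is homogeneous, $n\ge SAH$, and $\epsilon_*=c\,\alpha\sqrt{H^3SA/(\lambda^2n)}$.
\end{enumerate}
If the algorithm outputs a policy, then for some MDP, Byzantine set and strategy, this policy has gap at least $\epsilon_*$ with probability at least $1/4$. If it runs for $K=n$ rounds, then $\EE R(K)\ge K\epsilon_*/4$ for some MDP, Byzantine set and strategy.
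\end{theorem}

The proof is in Appendix~\ref{app:lower}. Combining the three theorems, with $\delta=1/K$ for the expected regret, gives our main conclusion.

\begin{cor}
Let $S\ge4$, $A\ge2$, $H\ge3\log_2S$ and $\alpha\le1/3$. For $K\ge K_0$, the minimax expected regret per normal agent is $\widetilde\Theta(\sqrt{H^3SAK/m}+\alpha H\sqrt{\Gamma K})$. For $\epsilon\le c\alpha/\lambda^{3/2}$ and $m\ge Tm_0$, the number of episodes per agent needed to find an $\epsilon$-optimal policy with probability $0.9$ is $\widetilde\Theta(\alpha^2H^2\Gamma/\epsilon^2)$.
\end{cor}

In particular, the factor $\min\{S,A\}$ for contextual bandits does not carry over to MDPs. With two actions, the cost per agent of a contextual bandit is polylogarithmic in $S$. For an MDP of logarithmic horizon it grows as $\sqrt S$.

\section{Conclusions}

The Byzantine bias of a trimmed mean is governed by the local sample size. A master that controls the sampling can use this by letting random committees specialize. Doing so gives the optimal rate for tabular reinforcement learning, in which the cost of Byzantine agents grows at most as $(SA)^{1/4}$. We do not know whether this rate can be attained in polynomial time, or how far the burn-in $K_0$ can be reduced. The exact rate for horizons $1<H<3\log_2S$ is also open.

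\appendix
\section*{Appendix}

\section{Trimmed Means, Covering, and Total Variance}

We use Hoeffding's inequality for sampling without replacement \citep{hoeffding} in the following form. In a uniformly random committee of size $m'$, the Byzantine fraction exceeds $\alpha+y$ with probability at most $e^{-2m'y^2}$.

\begin{lemma}\label{lem:trim}
Suppose that a committee of $m'$ agents has at most $\beta m'$ Byzantine members, where $\beta\le2/5$. Suppose that each normal member holds $\nu$ independent copies of $Z$, where $|Z|\le b$ and $\EE Z^2=x^2$. Put $\varphi=\beta\log(e\min\{1/\beta,m'\})$. For every $t\ge1$, with probability at least $1-4e^{-t}$, and whatever the Byzantine reports are,
\[
\big|\Eh[Z]-\EE Z\big|\lesssim\frac x{\sqrt\nu}\Big(\varphi+\sqrt{\frac t{m'}}\Big)+\frac b\nu\Big(\varphi+\frac t{m'}\Big).
\]
\end{lemma}

\begin{proof}
Let $u=\lfloor\beta m'\rfloor$, and fix a set $G$ of exactly $m'-u$ normal members. Subtract $\EE Z$ from all the local averages. Let $y_{(1)}\le\cdots\le y_{(m')}$ be the resulting values. Let $z_j$, $j\in G$, be those of $G$, with order statistics $z_{(r)}$. For $u<r\le m'-u$ we have $z_{(r-u)}\le y_{(r)}\le z_{(r)}$. Summing over $r$ gives
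\[
(m'-2u)\big|\Eh[Z]-\EE Z\big|\le\Big|\sum_{j\in G}z_j\Big|+\max_{G'\subseteq G,\ |G'|=u}\Big|\sum_{j\in G'}z_j\Big|.
\]
By Bernstein's inequality, the first term is $\lesssim x\sqrt{m't/\nu}+bt/\nu$ with probability at least $1-2e^{-t}$. The second term vanishes if $u=0$. Otherwise put $t'=t+u\log(em'/u)$. There are at most $(em'/u)^u$ sets $G'$, so the second term is $\lesssim x\sqrt{ut'/\nu}+bt'/\nu$ with the same probability. Since $y\log(e/y)$ increases on $(0,1]$, we have $u\le u\log(em'/u)\le m'\varphi$. It remains to divide by $m'-2u\ge m'/5$.
\end{proof}

\begin{lemma}\label{lem:cover}
Consider subsets of a ground set of size $W$.
\begin{enumerate}
\item[(a)] Suppose that a family has $q$ greedy blocks of class $c$, and that a member $E$ has $s$ elements in these blocks. Then $qs\le2W$, and $E$ meets at most $\min\{|E|,\sqrt{2W}\}$ of these blocks.
\item[(b)] In any sequence of $2W+1$ sets, some set $E$ is contained in the union of at most $\min\{|E|,2\sqrt W\}$ earlier sets.
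\end{enumerate}
\end{lemma}

\begin{proof}
(a) The blocks are disjoint, so $q\le W/2^c$. When the first block of class $c$ was chosen, all $s$ elements were uncovered and $E$ was a candidate. Hence $s<2^{c+1}$. The number of blocks met is at most $\min\{q,s\}\le\min\{|E|,\sqrt{qs}\}$.

(b) Call a set \emph{large} if it has at least $\sqrt W$ elements outside the earlier large sets. Call it \emph{fresh} if it has an element outside all earlier sets. At most $\sqrt W$ sets are large and at most $W$ are fresh, so some set $E$ is neither. It is covered by one earlier set for each of its elements. It is also covered by the earlier large sets together with one earlier set for each of the fewer than $\sqrt W$ remaining elements.
\end{proof}

For functions $V_h$ with values in $[0,H]$ and $V_{H+1}=0$, and for $i=(h,s,a)$, let $y_i(V)$ and $\sigma_i^2(V)$ be the mean and variance of $r+V_{h+1}(s')$ under $M_i$.

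\begin{lemma}\label{lem:var}
For every policy $\pi$,
\[
\sum_id_i^\pi\sigma_i^2(V)\le3H^2+2H\sum_{i=(h,s,a)}d_i^\pi\big(V_h(s)-y_i(V)\big)_+ .
\]
\end{lemma}

\begin{proof}
We have $(r+V_{h+1}(s'))^2\le V_{h+1}(s')^2+(2H+1)r$ and $V_h(s)^2-y_i^2\le2H(V_h(s)-y_i)_+$. Hence
\[
\sigma_i^2\le M_i[V_{h+1}(s')^2]-V_h(s)^2+(2H+1)M_i[r]+2H(V_h(s)-y_i)_+ .
\]
Multiply by $d_i^\pi$ and sum. The first two terms telescope to a nonpositive number, and the third contributes at most $(2H+1)H\le3H^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

The proof has two parts: a uniform bound on the error of $\widehat J$ in one phase, and a recursion over the phases. We write $X\lessapprox Y$ if $X\le L^CY$ for a universal constant $C$ that does not depend on $C_2$. Only completed phases need to be analyzed. There are at most $L$ of them, and each has $n\le K$. Each exceptional event below has probability at most $e^{-L}$ times a fixed polynomial in $N,m,K,L$. For $C_1$ large, these probabilities sum to at most $\delta$.

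\begin{theorem}\label{thm:uniform}
Suppose that $\gap(\pi)\le\Delta_\ell$ for all $\pi\in\Pi_\ell$. Then, outside an exceptional event, $|\widehat J(\pi)-J(\pi)|\le\epsilon_\ell$ for all $\pi\in\Pi_\ell$.
\end{theorem}

We prove this in Appendix~\ref{app:uniform}. Given Theorem~\ref{thm:uniform}, induction shows that an optimal policy is never eliminated and that every policy in $\Pi_{\ell+1}$ has gap at most $4\epsilon_\ell=\Delta_{\ell+1}$. The regret of each normal agent is therefore at most $2\sum_\ell n_\ell\Delta_\ell$, where the sum is over the phases that are started. By Step~5,
\[
n_{\ell+1}\Delta_{\ell+1}=\tfrac12n_\ell\Delta_\ell+8\kappa\Big(H\sqrt{n_\ell(\alpha^2\Gamma+N/m)}+\Psi\Big).
\]
Sum this over the completed phases. Since $n_\ell$ doubles, $n_\ell\le K$ in these phases, and $n_1\Delta_1\lessapprox NH\lesssim\Psi$, we obtain
\[
\sum_\ell n_\ell\Delta_\ell\lessapprox\kappa\Big(H\sqrt{K(\alpha^2\Gamma+N/m)}+\Psi\Big).
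\]
This proves Theorem~\ref{thm:regret}.

\subsection{The Survey}\label{app:survey}

Fix a phase and write $\Pi=\Pi_\ell$. A \emph{model} is an MDP on the same triples with rewards in $\{0,1\}$ and reward zero at step $0$. Define a pseudometric on models by
\[
\operatorname{dist}(M',M'')=\max_{\pi\in\Pi}\hel(P_{M'}^\pi,P_{M''}^\pi).
\]

The master runs the following routine with each agent separately, using only that agent's reports from the present survey. Let $n_t(i)$ be the number of visits to $i$ before episode $t$. Let $\widehat M_{i,u}$ be the empirical law of the first $u$ outcomes at $i$. Put
\[
\M_t=\big\{M':\ \hel^2(M_i',\widehat M_{i,u})\le3SL/u\ \text{ for all }i\in\I\text{ and }1\le u\le n_t(i)\big\}.
\]
In episode $t\le n$, the agent runs a policy $\pi^{(t)}\in\Pi$ that attains the diameter of $\M_t$. The agent's model is any member of $\M_n$. If one of these sets is empty, the choice is arbitrary.

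For each of the $m$ models, consider the smallest ball around it that contains more than $m/2$ of the models. Following \citet{ny}, let $\tM$ be a model for which this radius is smallest.

\begin{lemma}\label{lem:survey}
Outside an exceptional event, $\operatorname{dist}(M,\tM)\le\rho$, where $\rho^2:=CSHNL^2/n$ and $C\ge1$ is universal.
\end{lemma}

\begin{proof}
Fix a normal agent. There are $2S$ outcomes at each triple. The method of types \citep[Theorem 11.2.1]{cover} gives
\[
\Pr\{\mathrm{KL}(\widehat M_{i,u}\|M_i)>y\}\le(u+1)^{2S}e^{-uy}.
\]
Since $\hel^2\le\mathrm{KL}$, we have $M\in\M_t$ for all $t$ outside an exceptional event. Every $M'\in\M_t$ then satisfies $\hel^2(M_i,M_i')\le12SL/\max\{n_t(i),1\}$.

Consider the hybrid models that use $M$ before step $h$ and $M'$ from step $h$ on. Under $\pi$, the squared Hellinger distance between hybrids $h$ and $h+1$ is the sum of $d_i^\pi\hel^2(M_i,M_i')$ over the triples of step $h$. The triangle and Cauchy--Schwarz inequalities give
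\[
\hel^2(P_M^\pi,P_{M'}^\pi)\le(H+1)\sum_id_i^\pi\hel^2(M_i,M_i').
\]
Let $X_t=\sum_h1/\max\{n_t(i_h),1\}\in[0,H+1]$, computed along episode $t$, and let $\bar X_t$ be its mean given the past. Taking $\pi=\pi^{(t)}$ above shows that $\operatorname{diam}(\M_t)^2\lesssim SHL\bar X_t$.

A triple is visited at most once per episode, so $\sum_tX_t\le N(2+\log n)$. For $Y\in[0,1]$ we have $\EE e^{-Y}\le e^{-\EE Y/2}$. Hence $\exp\big(\sum_t(\bar X_t/2-X_t)/(H+1)\big)$ has mean at most one, and with probability at least $1-e^{-L}$,
\[
\sum_t\bar X_t\le2\sum_tX_t+2(H+1)L\lesssim NL.
\]
The sets $\M_t$ decrease, so $\operatorname{diam}(\M_n)^2\lesssim SHNL^2/n$.

For a suitable $C$, every normal agent's model is therefore within $\rho/3$ of $M$. The normal agents are a strict majority. Thus the chosen ball has radius at most $2\rho/3$ and contains a normal agent's model, which proves the lemma.
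\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Condition on the past and on a survey for which Lemma~\ref{lem:survey} holds. Write $\Delta=\Delta_\ell$ and
\[
\omega^2=\frac{\alpha^2\Gamma+N/m}n,\qquad\theta=SH^3\rho^2.
\]
The definition of $\rho$ gives
\begin{equation}\label{eq:scales}
\omega^2\lesssim\frac Nn\le\frac{\rho^2}{SH},\qquad\theta\lessapprox\frac\Psi n.
\end{equation}

\paragraph{Hellinger inequalities.}
Let $\hel=\hel(P,Q)$ and $|g|\le G$. Then
\begin{equation}\label{eq:hel}
\begin{gathered}
|P[g]-Q[g]|\le2G\hel,\qquad|P[g]-Q[g]|\le2\hel\sqrt{Q[g^2]}+G\hel^2,\\
P[g]\le2Q[g]+2G\hel^2\quad\text{if }g\ge0.
\end{gathered}
\end{equation}
The first two follow from Cauchy--Schwarz and the identities
\[
p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2.
\]
The third follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. For joint laws of a pair $(x,y)$ we also have
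\[
\sqrt{q(x)}\big(\sqrt{p(y|x)}-\sqrt{q(y|x)}\big)=\big(\sqrt{p(x,y)}-\sqrt{q(x,y)}\big)+\big(\sqrt{q(x)}-\sqrt{p(x)}\big)\sqrt{p(y|x)}.
\]
Passing to marginals does not increase $\hel$. Taking $\ell_2$ norms therefore gives $\sum_xq(x)\hel^2(P_{y|x},Q_{y|x})\le4\hel^2(P,Q)$.

Put $\eta_i=\hel(M_i,\tM_i)$. Apply the last bound first with $x=i_h$ and $y=(r_h,s_{h+1})$, and then with $x=s_h$ and $y$ the rest of the trajectory. For all $\pi\in\Pi$ and all $h$, this gives
\begin{equation}\label{eq:eta}
\sum_i\td_i^\pi\eta_i^2\lesssim H\rho^2,\qquad
\sum_s\td_h^\pi(s)\big(V_h^\pi(s)-\tV_h^\pi(s)\big)^2\lesssim H^2\rho^2.
\end{equation}

\paragraph{Step 1: the reference function $U$ is accurate for every surviving policy.}
Following $\pi\in\Pi$ up to step $h$ and then acting optimally has value at most $J^*$. Hence $\sum_sd_h^\pi(s)(V_h^*-V_h^\pi)(s)\le\Delta$. Since $0\le V_h^*-V_h^\pi\le H$, the third bound in~\eqref{eq:hel} gives
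\[
\sum_s\td_h^\pi(s)(V_h^*-V_h^\pi)^2(s)\lesssim H\Delta+H^2\rho^2.
\]
By~\eqref{eq:eta}, the same holds with $\tV_h^\pi$ in place of $V_h^\pi$. The choice of $\pi'=\pi_{h,s}$ implies
\[
\td_h^\pi(s)(V_h^\pi-U_h)^2(s)\le2\td_h^\pi(s)(V_h^*-V_h^\pi)^2(s)+2\td_h^{\pi'}(s)(V_h^*-\tV_h^{\pi'})^2(s).
\]
Summing over $(h,s)$, we get, for every $\pi\in\Pi$,
\begin{equation}\label{eq:ref}
\sum_{h=1}^H\sum_s\td_h^\pi(s)(V_h^\pi-U_h)^2(s)\lesssim SH^2\Delta+SH^3\rho^2.
\end{equation}

\paragraph{Step 2: bias.}
Fix $\pi\in\Pi$. Write $D_k=D_k(\pi)$, $j_k=|D_k|$ and $Z_k=Z_{k,\pi}$. Sums over $k$ run over the blocks with $j_k\ge1$, of which there are at most $SH+1$. The sets $D_k$ partition the triples that occur in $\prof(\td^\pi)$. Let $\EE_k$ and $\widetilde\EE_k$ denote expectations under $\pi_k$ in $M$ and in $\tM$.

Put $e_i=(M_i-\tM_i)[r+U_{h+1}(s')]$. Then $|e_i|\lesssim H\eta_i\lesssim H$. Telescoping $V^\pi$ along a trajectory of $\tM$ gives
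\[
J(\pi)-\widetilde J(\pi)=\sum_i\td_i^\pi(M_i-\tM_i)[r+V_{h+1}^\pi(s')].
\]
Replace $V^\pi$ by $U$ in this identity. By the second bound in~\eqref{eq:hel}, Cauchy--Schwarz, \eqref{eq:eta} and~\eqref{eq:ref},
\begin{equation}\label{eq:bias1}
\Big|J(\pi)-\widetilde J(\pi)-\sum_i\td_i^\pi e_i\Big|\lesssim\sqrt{H\rho^2(SH^2\Delta+SH^3\rho^2)}+H^2\rho^2\lesssim\sqrt{\theta\Delta}+\theta.
\end{equation}

Let $G_k=\sum_hw_{i_h}e_{i_h}$, where $w_i\in[0,2]$ are the weights of $Z_k$. Under $M$, the difference $Z_k-G_k$ is a sum of martingale differences with conditional variances $w_{i_h}^2\sigma_{i_h}^2(U)$. We have $|Z_k|,|G_k|\lesssim H^2$, and~\eqref{eq:eta} gives
\[
\widetilde\EE_kG_k^2\lesssim H\sum_i\td_i^{\pi_k}e_i^2\lesssim H^4\rho^2.
\]
By~\eqref{eq:hel}, therefore,
\begin{equation}\label{eq:G}
|\EE_kZ_k-\widetilde\EE_kG_k|\lesssim H^2\rho^2,\qquad\EE_kG_k^2\lesssim H^4\rho^2.
\end{equation}
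Now $\widetilde\EE_kG_k=\sum_{i\in D_k}\td_i^{\pi_k}w_ie_i$, and $|\td_i^{\pi_k}w_i-\td_i^\pi|\le1/n$ on $D_k$. A triple outside all the $D_k$ has $\td_i^\pi\le2^{-L}\le1/n$. Hence
\begin{equation}\label{eq:bias2}
\Big|\sum_k\EE_kZ_k-\sum_i\td_i^\pi e_i\Big|\lesssim SH\cdot H^2\rho^2+\frac{NH}n\lesssim\theta.
\end{equation}

\paragraph{Step 3: second moments.}
Let $x_k^2=\EE_kZ_k^2$. By~\eqref{eq:G}, the third bound in~\eqref{eq:hel}, and $\td_i^{\pi_k}\le2\td_i^\pi$ on $D_k$,
\[
x_k^2\lesssim H^4\rho^2+\sum_{i\in D_k}d_i^{\pi_k}\sigma_i^2(U)\lesssim H^4\rho^2+\sum_{i\in D_k}\td_i^\pi\sigma_i^2(U).
\]
The same bound in~\eqref{eq:hel}, applied at a single triple, gives
\[
\sigma_i^2(U)\lesssim\sigma_i^2(V^\pi)+\tM_i\big[(V_{h+1}^\pi-U_{h+1})^2(s')\big]+H^2\eta_i^2.
\]
By Lemma~\ref{lem:var}, $\sum_id_i^\pi\sigma_i^2(V^\pi)\le3H^2$, and so $\sum_i\td_i^\pi\sigma_i^2(V^\pi)\lesssim H^2+H^3\rho^2$. Together with~\eqref{eq:eta} and~\eqref{eq:ref}, this yields
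\begin{equation}\label{eq:second}
\sum_kx_k^2\lesssim H^2+SH^2\Delta+SH^5\rho^2.
\end{equation}

\paragraph{Step 4: a uniform bound on the trimmed estimates.}
If $g>1$, then $m_k\ge225L$. Hence $\beta_k\le2/5$ in all cases. Outside an exceptional event, the committee of each block $k$ has Byzantine fraction at most $\beta_k$. Condition on such committees.

Given the survey, $Z_{k,\pi}$ depends on $\pi$ only through its weights. As $\pi$ ranges over the policies with $|D_k(\pi)|=j$, at most $(N(2n+1))^j\le e^{jL}$ weight vectors arise. Apply Lemma~\ref{lem:trim} to each of them with $t=2jL$, and take a union bound over $k$ and $j$. In that lemma $\varphi\lessapprox\alpha+1/\sqrt{m_k}$. Outside an exceptional event, for all $\pi\in\Pi$ and all $k$ with $j_k\ge1$,
\begin{equation}\label{eq:block}
\big|\Eh_k[Z_k]-\EE_kZ_k\big|\lessapprox x_k\sqrt{\frac{\alpha^2+j_k/m_k}{\nu_k}}+\frac{H^2j_k}{\nu_k}.
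\end{equation}

\paragraph{Step 5: summing over the committees.}
Consider one class, with $q$ blocks and $g$ committees. Since $n\ge4LW\ge4Lq$, we have $\nu_k\ge ng/(4Lq)$. We also have $m_k\ge m/(2g)$ and $q/g\lesssim1+Lq/m$. Thus
\[
\frac1{\nu_k}\lessapprox\frac{1+q/m}n\lesssim\frac qn,\qquad\frac1{\nu_km_k}\lessapprox\frac q{nm}.
\]
Suppose that $\prof(\td^\pi)$ meets $p$ blocks of this class, and let $s\ge p$ be the sum of their $j_k$. Lemma~\ref{lem:cover}(a) gives $p\lessapprox\Gamma$ and $qs\lessapprox N$. Over this class, therefore,
\[
\sum_k\frac{\alpha^2+j_k/m_k}{\nu_k}\lessapprox\frac{\alpha^2p+qs/m}n\lessapprox\omega^2,\qquad\sum_k\frac{j_k}{\nu_k}\lessapprox\frac{qs}n\lessapprox\frac Nn.
\]
There are at most $L$ classes, so the same bounds hold for the sums over all blocks. Now sum~\eqref{eq:block}, and apply Cauchy--Schwarz, \eqref{eq:second} and~\eqref{eq:scales}:
\[
\sum_k\big|\Eh_k[Z_k]-\EE_kZ_k\big|\lessapprox\omega\sqrt{H^2+SH^2\Delta+SH^5\rho^2}+\frac{H^2N}n\lesssim H\omega+\sqrt{\theta\Delta}+\theta.
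\]
With~\eqref{eq:bias1} and~\eqref{eq:bias2}, this gives $|\widehat J(\pi)-J(\pi)|\le L^C(H\omega+\sqrt{\theta\Delta}+\theta)$. Finally, $L^C\sqrt{\theta\Delta}\le\Delta/16+4L^{2C}\theta$ and $\theta\lessapprox\Psi/n$. The error is therefore at most $\epsilon_\ell$ when $C_2$ is large enough. \qed

\section{Proof of Theorem~\ref{thm:pac}}\label{app:pac}

\paragraph{Accuracy of the tests.}
Each committee has Byzantine fraction at most $6\alpha/5\le2/5$, except with probability $e^{-t_0}$. Given the past, the normal members of committee $k$ hold independent episodes of $\pi_k$. Apply Lemma~\ref{lem:trim} with $t=t_0$ to every $Z_{f,D}$, to every $Z_{f,D}^2$, and to the return. Note that $\sqrt{t_0/m_0}\le\alpha/5$.

For $C_3$ large, the following then holds with probability at least $1-\delta$. Every estimated return has error at most $2\gamma H/\sqrt n$. For every $k$ and every $Z=Z_{f,D}$, writing $\EE_k$ for the expectation under $\pi_k$ and $x^2=\EE_kZ^2$,
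\begin{gather*}
\big|\Eh_k[Z]-\EE_kZ\big|\le\gamma\Big(\frac x{\sqrt n}+\frac bn\Big),\\
\big|\Eh_k[Z^2]-x^2\big|\le\gamma\Big(\frac{bx}{\sqrt n}+\frac{b^2}n\Big)\le\frac{x^2}2+\frac{(\gamma^2+2\gamma)b^2}{2n}.
\end{gather*}
We work on this event. Since $\gamma\lesssim1$, the second line gives $x\le\widehat x\lesssim x+b/\sqrt n$. Hence the test~\eqref{eq:test} is passed whenever $\EE_kZ\le0$, and passing it implies
\begin{equation}\label{eq:pass}
\EE_kZ\lesssim\gamma\Big(\frac x{\sqrt n}+\frac bn\Big).
\end{equation}

\paragraph{Optimism.}
Let $e_i(f)=f(i)-y_i(V^f)$, so that $\EE_kZ_{f,D}=\sum_{i\in D}d_i^{\pi_k}e_i(f)$. Define $f^\circ\in\F$ by backward induction, rounding $y_i(V^{f^\circ})$ down to the grid. Then $e_i(f^\circ)\le0$ for all $i$, so $f^\circ$ always survives. Also $f^\circ(i_0)\ge J^*-\epsilon/4$.

At any stage, let $f$ be a survivor with the largest value at $i_0$, and let $\pi$ be its greedy policy. Telescoping gives $f(i_0)-J(\pi)=\sum_id_i^\pi e_i(f)$. Therefore
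\begin{equation}\label{eq:opt}
\gap(\pi)\le\frac\epsilon4+E,\qquad\text{where }\ E:=\sum_id_i^\pi e_i(f)_+ .
\end{equation}

\paragraph{A covered policy is nearly optimal.}
Suppose that $\prof(d^\pi)$ is covered by the profiles of at most $G\ge1$ policies $\pi_k$ whose tests $f$ has passed. Consider the triples that occur in $\prof(d^\pi)$ and have $e_i(f)>0$. Partition them into sets $D_k$, one for each covering policy, such that $d_i^\pi/2\le d_i^{\pi_k}\le2d_i^\pi$ on $D_k$. Put
\[
z_k=\sum_{i\in D_k}d_i^{\pi_k}e_i(f),\qquad v_k=\sum_{i\in D_k}d_i^{\pi_k}\sigma_i^2(V^f).
\]
Under $\pi_k$, the variable $Z_{f,D_k}$ is the sum of two parts. The first is $\sum_h\mathbf 1\{i_h\in D_k\}e_{i_h}(f)$, which lies in $[0,b]$ and has mean $z_k$. The second is a sum of martingale differences with second moment $v_k$. Thus $\EE_kZ_{f,D_k}^2\le2bz_k+2v_k$, and~\eqref{eq:pass} gives
\[
z_k\lesssim\gamma\sqrt{v_k/n}+\gamma\sqrt{bz_k/n}+\gamma b/n.
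\]
By the AM--GM inequality and $\gamma\lesssim1$, it follows that $z_k\lesssim\gamma\sqrt{v_k/n}+\gamma b/n$.

Since $\pi$ is greedy, $V_h^f(s)=f(i)$ whenever $d_i^\pi>0$. Lemma~\ref{lem:var} therefore gives $\sum_kv_k\le6H^2+4HE$. The triples outside the profile contribute at most $NH2^{-\Lambda}\le\epsilon/16$ to $E$. By Cauchy--Schwarz,
\[
E\le2\sum_kz_k+\frac\epsilon{16}\le C\gamma\sqrt{\frac{G(H^2+HE)}n}+\frac{C\gamma GH^2}n+\frac\epsilon{16}.
\]
Another use of AM--GM gives $E\le C'(\gamma H\sqrt{G/n}+\gamma GH^2/n)+\epsilon/8$. Take
\[
n=\lceil C''\gamma^2H^2G/\epsilon^2\rceil
\]
with $C''$ large. Since $\epsilon\le\alpha\le\gamma$, we obtain $E\le\epsilon/4$. By~\eqref{eq:opt}, $\gap(\pi)\le\epsilon/2$.

\paragraph{Proof of (a).}
Apply Lemma~\ref{lem:cover}(b) to the profiles of $\pi_1,\ldots,\pi_T$. One of them is covered by at most $\min\{SH+1,2\sqrt{N\Lambda}\}\le G:=3\Gamma\sqrt\Lambda$ earlier ones. The corresponding policy has gap at most $\epsilon/2$. Every estimated return has error at most $2\gamma H/\sqrt n\le\epsilon/4$, so the output has gap at most $\epsilon$.

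\paragraph{Proof of (b).}
When $H=1$, the probability that $\pi$ visits $(1,s,\pi(s))$ is the probability of the context $s$. The constant policy with action $\pi(s)$ visits this triple with the same probability. Hence the profile of $\pi$ is covered by those of the constant policies for the actions that $\pi$ uses. There are at most $G:=\min\{S,A\}$ such actions. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first embed a contextual bandit in an MDP. We then show that the Byzantine agents can make this bandit look like pure noise. The second part is the argument of \citet{kwon}, a sequential form of the mixture argument used by \citet{yin}. We include it in full.

\paragraph{The bandit.}
There are $X$ equally likely contexts, each with $Y\ge2$ arms. Each context $x$ has a special arm $\vartheta(x)$, chosen independently and uniformly. A pull succeeds with probability $1/2+\zeta$ on the special arm and $1/2$ on the others, where $\zeta\le1/4$. A pull of a special arm is a \emph{hit}.

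\paragraph{The embedding.}
Let $S'$ be the largest power of two with $2S'+2\le S$, and let $H'$ be the largest power of two with $H'\le H/3$. Then $S'\ge S/8$ and $H'\ge\max\{2,H/6\}$. For any power of two $X\le S'H'/2$, we embed the bandit with
\[
Y=(A-1)S'H'/X.
\]
Write $X=pu$, where $p$ divides $S'$ and $u$ divides $H'$. Put $w=S'/p$, $v=H'/u$ and $D=\log_2w$.

The MDP has $p$ lanes and two absorbing states, called good and bad. Each lane consists of a sleeping state and a complete binary tree with $w$ leaves. This uses $2S'+2\le S$ states. An episode starts in the sleeping state of a uniformly random lane. For $l=1,\ldots,u$, at step $(l-1)v+1$ a sleeping agent moves to the root of its tree with probability $1/(u-l+1)$. Otherwise it keeps sleeping. The index $l$ at which it wakes is thus uniform. The context is the pair formed by the lane and $l$.

Inside the tree, action $1$ moves left and every other action moves right. The agent reaches a leaf at the first step of the window $\{(l-1)v+D+2,\ldots,lv+D+1\}$. At a leaf, action $1$ waits, except at the last step of a window, when it leads to the bad state. Any other action pulls the arm given by the leaf, the step and the action. A success leads to the good state and a failure to the bad state. The windows are disjoint, so the leaf and the step determine the context, and the transitions are Markov. Each context has $wv(A-1)=Y$ arms.

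All pulls occur by step $H'+D+1\le2H/3$. The good state pays $1$ in each of the last $\lfloor H/3\rfloor$ steps, and there are no other rewards. Therefore
\begin{equation}\label{eq:gap}
\gap(\pi)\ge\lfloor H/3\rfloor\,\zeta\,\big(1-\operatorname{hit}(\pi,\vartheta)\big),
\end{equation}
where $\operatorname{hit}(\pi,\vartheta)$ is the probability that an episode of $\pi$ contains a hit.

\paragraph{Reduction to indistinguishability.}
In the \emph{null} experiment, $\zeta=0$ and all agents are normal. The transcript and the output $\widehat\pi$ are then independent of $\vartheta$. So $\EE\operatorname{hit}(\widehat\pi,\vartheta)\le1/Y\le1/2$, and $\operatorname{hit}(\widehat\pi,\vartheta)\le3/4$ with probability at least $1/3$.

In each case below, we construct a random instance in which the joint law of $\vartheta$, the transcript and $\widehat\pi$ is within total variation distance $1/20$ of the null law. Each agent is Byzantine with probability at most $a:=\alpha/100$, independently of the master's randomness. By Markov's inequality, $|\B|>\alpha m$ with probability at most $1/100$. With probability at least $1/3-1/20-1/100>1/4$, therefore, $|\B|\le\alpha m$ and
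\[
\gap(\widehat\pi)\ge\lfloor H/3\rfloor\zeta/4,
\]
by~\eqref{eq:gap}. Averaging gives one MDP and one admissible set $\B$ for which this probability is at least $1/4$.

For the regret, take $\widehat\pi=\pi_{t,j}$ with $(t,j)$ uniformly random. Agent $j$ is Byzantine with probability at most $1/300$, and the probability above still exceeds $1/4$ after this event is excluded. Hence $\EE R(K)\ge K\lfloor H/3\rfloor\zeta/16$ on some admissible instance. It remains to construct the instances and choose $\zeta$.

\paragraph{Case (a).}
Take $X=1$, so that $SAH\lesssim Y\le SAH$, and use no Byzantine agents. Under the null, the expected total number of hits is at most $mn/Y$. Also $\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(1/2+\zeta))\le4\zeta^2$. By the chain rule and Pinsker's inequality, the total variation distance is at most $\sqrt{2\zeta^2mn/Y}$. We may take $\zeta=\sqrt{Y/(800mn)}\le1/4$.

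\paragraph{Hiding a bounded number of hits.}
In cases (b) and (c) we may assume $\alpha>0$. Suppose that under the null, with probability at least $0.98$, no agent has more than $\tau$ hits, where $\tau\ge1$ is an integer. We show that we may then take
\begin{equation}\label{eq:zeta}
\zeta=\frac a{10\sqrt{\tau\lambda}}.
\end{equation}

Give each agent a tape of $\tau$ bits that supplies the outcomes of its first $\tau$ hits. Under the null, the tape has the uniform law $\mathsf U$. In our instance, each agent is independently Byzantine with probability $a$. The tape of a normal agent has law $\mathsf P=\mathrm{Ber}(1/2+\zeta)^{\otimes\tau}$. A Byzantine agent simulates a normal one, but draws its tape from the law $\mathsf Q$ proportional to $(\mathsf U-(1-a)\mathsf P)_+$.

The normalizing constant of $\mathsf Q$ is at least $a$, so $(1-a)\mathsf P+a\mathsf Q\le\max\{\mathsf U,(1-a)\mathsf P\}$. The total variation distance between this mixture and $\mathsf U$ is therefore at most
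\[
\sum\big((1-a)\mathsf P-\mathsf U\big)_+\le\mathsf P\{\log(\mathsf P/\mathsf U)>a\}.
\]
Under $\mathsf P$, the log ratio is a sum of $\tau$ independent terms. Each has mean at most $4\zeta^2$ and lies in an interval of length at most $5\zeta$. Since $4\tau\zeta^2\le a/2$, Hoeffding's inequality bounds the last probability by $e^{-2\lambda}$.

We can thus couple the two experiments so that all $m$ tapes agree with probability at least $0.99$, and use the same $\vartheta$ and the same remaining randomness in both. If the tapes agree and no agent exceeds $\tau$ hits in the null run, then the two runs coincide. The total variation distance is at most $0.03$, as required.

\paragraph{Case (b).}
Let $X$ be the largest power of two with $X\le\min\{S'H'/2,\sqrt{(A-1)S'H'}\}$. Then $Y\ge\max\{X,2\}$ and $\Gamma\lesssim X\le\Gamma\le n$. We use the following Chernoff bound: a sum $\Sigma$ of independent variables in $[0,y]$ exceeds $2\EE\Sigma+y\lambda$ with probability at most $e^{-\lambda}$.

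Draw the contexts of each agent's $n$ possible episodes in advance. Except with probability $mXe^{-\lambda}\le1/100$, each agent sees each context at most $2n/X+\lambda\le3\lambda n/X$ times. Condition on a null transcript with this property. The special arms are still independent and uniform. So the number of hits of an agent is a sum of $X$ independent terms in $[0,3\lambda n/X]$, with mean at most $n/Y\le n/X$. Except with probability $me^{-\lambda}\le1/100$, every agent has at most $\tau=\lceil5\lambda^2n/X\rceil$ hits. Now~\eqref{eq:zeta} gives $\zeta\gtrsim\alpha\sqrt{\Gamma/(\lambda^3n)}$.

\paragraph{Case (c).}
Take $X=1$, and let $p_t$ be the hit probability of the common policy of round $t$. Under the null, $\EE\sum_tp_t\le n/Y$, so $\sum_tp_t\le100n/Y$ with probability at least $0.99$. Fix an agent, and let $I_t$ indicate a hit in round $t$. Given $\vartheta$ and the past, $\EE e^{I_t}\le e^{2p_t}$. Hence $\exp\sum_t(I_t-2p_t)$ has mean at most one, and $\sum_tI_t\le2\sum_tp_t+\lambda$ except with probability $e^{-\lambda}$. After a union bound over the agents, we may take $\tau=\lceil200n/Y+\lambda\rceil\lesssim\lambda n/Y$. Now~\eqref{eq:zeta} gives $\zeta\gtrsim\alpha\sqrt{SAH/(\lambda^2n)}$, which completes the proof. \qed

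\end{document}
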